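# An invariant sphere and sharp depth bounds for the Golub–Liao eigenvalue flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous method of Golub and Liao computes an eigenvector of a real symmetric matrix $A$ after relaxing the unit sphere to the unit ball. We determine how much of the ball the method uses, for any shift $c\ge\lambda_{\max}(A)+1$. The flow has an attracting invariant sphere, which is the unit sphere of an explicit norm. The trajectories that start at Euclidean unit vectors fill the shell between the two spheres. They satisfy $\|x(t)\|^{-2}\le 1+\frac14\ln\kappa$, where $\kappa$ is the condition number of $(2c+1)I-2A$. If the dimension is unrestricted, there is no $\kappa$ for which the constant $1$ can be replaced by $4/5$. These trajectories also satisfy $\|x(t)\|^{-2}\le 2+\frac14\ln\ln(e/\varepsilon)$, where $\varepsilon$ is the cosine of the angle between the starting point and the limit. This bound is sharp up to an additive constant. As a by-product, we show that for smooth strongly convex functions with condition number $\kappa$, the worst-case squared ratio of gradient flow length to initial distance from the minimizer, over all dimensions, is $\frac12\ln\kappa+O(1)$.

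*AMS classification:* 65F15; 34D45; 37N30; 90C25

*Keywords:* Continuous method; Eigenvalue; Invariant sphere; Path length

## 1. Introduction

Throughout, $A$ denotes a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, the norm $\|\cdot\|$ is Euclidean, and $c\ge\lambda_n+1$. Golub and Liao [6] minimize the concave function $f(x)=x^{\mathrm T}Ax-cx^{\mathrm T}x$ over the ball $\Omega=\{x:\|x\|\le1\}$ by solving

$$\frac{dx}{dt}=-e(x),\qquad e(x)=x-P_\Omega(x-\nabla f(x)),\qquad x(0)=x_0, \tag{1.1}$$

where $P_\Omega$ is the projection onto $\Omega$. Put

$$B=(2c+1)I-2A,\qquad \beta_i=2c+1-2\lambda_i,\qquad \kappa=\beta_1/\beta_n. \tag{1.2}$$

Then $\beta_1\ge\cdots\ge\beta_n\ge3$, and (1.1) reads

$$\frac{dx}{dt}=-x+\frac{Bx}{\max\{1,\|Bx\|\}}. \tag{1.3}$$

The distinctive step in [6] is the passage from the sphere to the ball. A trajectory that starts on the sphere leaves it at once, unless it is stationary, and returns only in the limit. We ask where it can go in between. In particular, how small is

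$$r(A,c)=\inf\{\|x(t)\|:\ \|x_0\|=1,\ t\ge0\}\,? \tag{1.4}$$

This number is the closest approach to the origin, a spurious equilibrium created by the relaxation. It also bounds the distortion in the eigenvalue estimate $x^{\mathrm T}Ax$ of [6], which is $\|x\|^2$ times the Rayleigh quotient.

Continuous methods in linear algebra are surveyed in [4]. Convergence of (1.1) for $x_0\in\Omega$ is proved in [6]. Zhang and Liao [10] studied its stability and analyzed a generalized model inside and outside the ball. We know of no earlier study of (1.4). Standard tools give bounds that decay like a power of $\kappa$. For example, $d\|x\|/dt=\cos\angle(x,Bx)-\|x\|$ when $\|Bx\|\ge1$, and the Kantorovich inequality [9] leads to

$$r(A,c)\ge 2\sqrt\kappa/(1+\kappa). \tag{1.5}$$

We show that the true worst case is asymptotic to $2/\sqrt{\ln\kappa}$.

Attracting invariant spheres and simplices are known in other settings [5,8]. Here the invariant sphere turns out to be explicit: it is the unit sphere of a norm that measures the length of a linear gradient flow. For this reason the closest earlier work is that of Gupta, Balakrishnan and Ramdas [7]. They proved that, for convex quadratics, the worst ratio of path length to initial distance has order $\min\{\sqrt n,\sqrt{\ln\kappa}\}$. They also gave an upper bound in terms of consecutive eigenvalue ratios. For strongly convex functions they record $O(\sqrt\kappa)$, which comes from [1], as the best known bound and suggest that it may be loose. We obtain the exact leading constant for quadratics and a two-sided estimate for each individual matrix. For strongly convex functions we reduce $O(\sqrt\kappa)$ to $O(\sqrt{\ln\kappa})$, again with the exact leading constant. Norms of the type we use are familiar from the semigroup description of Besov spaces [3], and a similar square root of a logarithm occurs in the Brezis–Gallouet inequality [2].

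We first construct the invariant sphere and identify the set swept out by the trajectories (Section 2). We then bound their depth in terms of the spectrum and in terms of the starting point (Section 3). The consequences for gradient flows follow (Section 4), and we close with some remarks (Section 5).

## 2. An invariant sphere

The right-hand side of (1.3) is globally Lipschitz, so solutions exist and are unique for all real $t$.

### 2.1. A norm adapted to the flow

For $x\in R^n$ and $\tau\ge0$, define

$$N(x)=\int_0^\infty\|Be^{-sB}x\|\,ds,\qquad N_\tau(x)=\|e^{-\tau B}x\|+\int_0^\tau\|Be^{-sB}x\|\,ds. \tag{2.1}$$

**Lemma 2.1.**

(i) *$N$ is a norm, and $\|x\|\le N(x)\le\frac13\|Bx\|$.*

(ii) *If $x$ is an eigenvector of $A$, then $N_\tau(x)=N(x)=\|x\|$. For any other $x\ne0$, the function $\tau\mapsto N_\tau(x)$ is continuous and strictly increasing, with $N_0(x)=\|x\|$ and limit $N(x)$.*

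(iii) *$\frac{d}{ds}N(e^{sB}x)=\|Be^{sB}x\|$.*

**Proof.** The function $N$ is an integral of norms. The estimate $\|Be^{-sB}x\|\le e^{-3s}\|Bx\|$ gives convergence and the upper bound in (i). For $x\ne0$ and $y=e^{-\tau B}x$,

$$\frac{d}{d\tau}N_\tau(x)=\|By\|-\frac{y^{\mathrm T}By}{\|y\|}\ge0 .$$

Equality holds exactly when $y$, and hence $x$, is an eigenvector. This proves (ii) and the lower bound in (i). Finally, $N(e^{sB}x)=\int_{-\infty}^s\|Be^{\sigma B}x\|\,d\sigma$, which gives (iii). □

**Lemma 2.2.** *Let $x(t)$ solve (1.3), and put*

$$y(s)=e^{sB}x_0,\qquad s(t)=\int_0^t\frac{dt'}{\max\{1,\|Bx(t')\|\}}.$$

*Then $x(t)=e^{-t}y(s(t))$, and*

$$\frac{d}{dt}N(x(t))=\min\{1,\|Bx(t)\|\}-N(x(t)). \tag{2.2}$$

**Proof.** Both $x(t)$ and $e^{-t}y(s(t))$ solve the linear problem $z'=(s'(t)B-I)z$, $z(0)=x_0$, so they coincide. Differentiating $N(x(t))=e^{-t}N(y(s(t)))$ by Lemma 2.1(iii) gives $-N(x)+s'(t)\|Bx\|$, which is (2.2). □

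For $x_0\ne0$, take the smallest eigenvalue of $A$ whose eigenspace is not orthogonal to $x_0$. Let $x^*$ be the normalized projection of $x_0$ onto that eigenspace.

**Theorem 2.3.** *Let $\Sigma=\{x:N(x)=1\}$.*

(i) *If $N(x_0)\ge\frac13$, then for all $t\ge0$ we have $\|Bx(t)\|\ge1$ and*

$$N(x(t))=1+(N(x_0)-1)e^{-t}. \tag{2.3}$$

*Every nonzero solution enters the set $\{N\ge\frac13\}$ in finite time.*

(ii) *$\Sigma$ is invariant in both time directions. It lies in $\Omega$ and meets the Euclidean unit sphere exactly at the unit eigenvectors of $A$.*

(iii) *A solution is bounded on the whole real line if and only if $N(x_0)\le1$.*

(iv) *$x(t)\to x^*$ as $t\to+\infty$, for every $x_0\ne0$.*

**Proof.** Since $\|Bx\|\ge3N(x)$, Eq. (2.2) gives $dN/dt=1-N$ where $N\ge\frac13$, and $dN/dt\ge2N$ where $N\le\frac13$. This proves (i) and the invariance of $\Sigma$. The rest of (ii) follows from Lemma 2.1.

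A solution with $N(x_0)\le1$ cannot cross $\Sigma$. If $N(x_0)>1$, then (2.3) holds for all real $t$ and is unbounded as $t\to-\infty$. This proves (iii).

Every solution is bounded for $t\ge0$, so $s(t)\to\infty$. Expansion in eigenvectors gives $y(s)/\|y(s)\|\to x^*$. Since $N(x(t))\to1=N(x^*)$, (iv) follows. □

Part (iv) recovers the limit found in [6, Theorem 3.5]. Parts (i)–(iii) show that the global attractor of (1.1) is the convex body $\{N\le1\}$.

### 2.2. The reachable set

**Theorem 2.4.** *The points $x(t)$ with $\|x_0\|=1$ and $t\ge0$ are exactly the unit eigenvectors of $A$ and the points of the shell*

$$\{z:\ \|z\|\le1<N(z)\}. \tag{2.4}$$

*Consequently,*

$$\frac1{r(A,c)}=\max_{\|u\|=1}N(u). \tag{2.5}$$

**Proof.** Let $\|x_0\|=1$. By Theorem 2.3(i), $\|Bx(t)\|\ge1$ for $t\ge0$. Hence $\|By(s)\|\,s'(t)=e^t$, and integration gives

$$e^t=1+\int_0^s\|By(\sigma)\|\,d\sigma=N_s(y(s)),\qquad x(t)=\frac{y(s)}{N_s(y(s))}, \tag{2.6}$$

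where $s=s(t)$ runs through all of $[0,\infty)$. Thus every point $z$ of such a trajectory satisfies $N_s(z)=1$ for some $s\ge0$.

Conversely, suppose $N_s(z)=1$ and take $x_0=e^{-sB}z/\|e^{-sB}z\|$. Then $y(s)$ is a positive multiple of $z$, so the trajectory passes through $z$ by (2.6).

By Lemma 2.1(ii), the equation $N_s(z)=1$ has a solution $s\ge0$ exactly when $z$ is a unit eigenvector or belongs to (2.4). Along the ray through a unit vector $u$, the infimum of $\|z\|$ over these points is $1/N(u)$. This gives (2.5). □

Multiplying $B$ by a positive number leaves $N$ unchanged and only rescales $s$ in (2.6). Moreover, every symmetric $B$ with smallest eigenvalue at least $3$ has the form (1.2), with $c=0$ and $A=(I-B)/2$. In examples we may therefore use any positive definite $B$.

Convexity of $N$ also confines Euler's method.

**Corollary 2.5.** *Let $\|x_0\|=1$ and $x_{k+1}=x_k-h_ke(x_k)$, where $0\le h_k\le1$. Then $\|x_k\|\le1\le N(x_k)$, and hence $\|x_k\|\ge r(A,c)$, for all $k$.*

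**Proof.** Assume the claim for $x_k$. The point $x_{k+1}$ is a convex combination of two points of $\Omega$. The function $h\mapsto N(x_k-he(x_k))$ is convex. Since $N$ is Lipschitz, its right derivative at $0$ equals the derivative of $N$ along the flow, which is $1-N(x_k)$. Hence $N(x_{k+1})\ge(1-h_k)N(x_k)+h_k\ge1$. □

### 2.3. Dependence on the shift

The experiments in [6, Section 4.1.2] ran faster with smaller $c$. For the exact flow, a smaller shift gives both faster progress and a thicker shell.

**Theorem 2.6.** *Let $\lambda_n+1\le c<\tilde c$, and let a tilde mark the objects that belong to $\tilde c$.*

(i) *$\tilde N\le N$. In particular, $r(A,c)\le r(A,\tilde c)$.*

(ii) *For a common unit starting vector and every $t\ge0$, the Rayleigh quotient of $A$ at $x(t)$ is at most that at $\tilde x(t)$.*

**Proof.** (i) Write $\tilde B=B+\gamma I$ with $\gamma>0$, and put $m(s)=N(e^{-sB}x)$. By Lemma 2.1, $m'(s)=-\|Be^{-sB}x\|$ and $m(s)\ge\|e^{-sB}x\|$. The triangle inequality gives

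$$\tilde N(x)\le\int_0^\infty e^{-\gamma s}\,(-m'(s)+\gamma m(s))\,ds=m(0)=N(x).$$

(ii) The direction $u(s)=y(s)/\|y(s)\|$ does not depend on $c$. The function $\ln\|y(s)\|$ is convex, because $\|y(s)\|^2$ is a positive combination of exponentials. Its derivative is $u^{\mathrm T}Bu$, so $u^{\mathrm T}Au$ is nonincreasing in $s$. The integrand in (2.6) increases with $c$, and therefore $s(t)\ge\tilde s(t)$. □

## 3. Depth of the trajectories

By (2.5), it remains to compare $N$ with the Euclidean norm. Our upper bounds rest on one inequality for scalar functions.

### 3.1. An integral inequality

Let $\alpha=1.256\ldots$ be the positive root of $e^\alpha=1+2\alpha$.

**Lemma 3.1.** *Let $0<m\le L$. Let $\varphi\ge0$ be locally Lipschitz on $[0,\infty)$, with $e^{Ls}\varphi(s)$ nondecreasing.*

(i) *If $\tau\ge\alpha/L$, then*

$$\Big(\int_0^\tau\varphi\,ds\Big)^2\le\Big(4-4e^{-\alpha}+\ln\frac{L\tau}{\alpha}\Big)\int_0^\tau s\varphi^2\,ds .$$

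(ii) *If $e^{ms}\varphi(s)$ is nonincreasing, then*

$$\Big(\int_0^\infty\varphi\,ds\Big)^2\le\Big(4+\ln\frac Lm\Big)\int_0^\infty s\varphi^2\,ds .$$

**Proof.** For an interval $J$, put $Q(J)=\int_J(2\varphi-s\varphi^2)\,ds$. Let

$$W(s)=e^{-2s}(1+2s-e^s),\qquad\text{so that}\quad W'(s)=e^{-s}(1-4se^{-s}).$$

The function $W$ vanishes at $0$, $\alpha$ and $\infty$. It is positive on $(0,\alpha)$ and negative on $(\alpha,\infty)$. For $\nu>0$, put $\psi_\nu(s)=e^{\nu s}\varphi(s)$. Expanding $s(\varphi-4\nu e^{-\nu s})^2\ge0$ gives

$$2\varphi-s\varphi^2\le16\nu^2se^{-2\nu s}+2\psi_\nu(s)W'(\nu s). \tag{3.1}$$

We shall also use

$$16\int_0^\infty se^{-2s}ds=4,\qquad 16\int_\alpha^\infty se^{-2s}ds=4(1+2\alpha)e^{-2\alpha}=4e^{-\alpha}.$$

Take $\nu=L$. Integration by parts gives

$$\int_0^{\alpha/L}\psi_L(s)W'(Ls)\,ds=-\frac1L\int_0^{\alpha/L}\psi_L'(s)W(Ls)\,ds\le0 .$$

Hence $Q([0,\alpha/L])\le4-4e^{-\alpha}$ by (3.1). Since $2\varphi-s\varphi^2\le1/s$ for all $s>0$, we obtain

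$$Q([0,\tau])\le4-4e^{-\alpha}+\ln(L\tau/\alpha),\qquad\tau\ge\alpha/L. \tag{3.2}$$

Under the hypothesis of (ii), take $\nu=m$ on $[\alpha/m,\infty)$. There $\psi_m$ is bounded, $\psi_m'\le0$ and $W(ms)\le0$. The same integration by parts shows that $Q([\alpha/m,\infty))\le4e^{-\alpha}$. Adding (3.2) with $\tau=\alpha/m$ gives

$$Q([0,\infty))\le4+\ln(L/m). \tag{3.3}$$

The hypotheses are unchanged if $\varphi$ is replaced by $\theta\varphi$ with $\theta>0$. Maximizing the left-hand sides of (3.2) and (3.3) over $\theta$ proves (i) and (ii). □

### 3.2. Bounds in terms of the spectrum

Define

$$\Gamma=1+\sum_{i=1}^{n-1}\min\Big\{1,\ \frac14\ln\frac{\beta_i}{\beta_{i+1}}\Big\}. \tag{3.4}$$

This number determines $r(A,c)$ for every matrix to within a factor of $1.6$.

**Theorem 3.2.** *Let $A$ have $d$ distinct eigenvalues. Then*

$$\tfrac25\,\Gamma\ \le\ r(A,c)^{-2}\ \le\ \Gamma\ \le\ \min\{d,\ 1+\tfrac14\ln\kappa\}. \tag{3.5}$$

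**Proof.** The last inequality is immediate from (3.4).

Suppose first that $u$ involves only eigenvalues of $B$ in an interval $[m,L]$, and let $\xi_i$ be its coordinates in an orthonormal eigenbasis. The function

$$\varphi(s)=\|Be^{-sB}u\|=\Big(\sum_i\xi_i^2\beta_i^2e^{-2\beta_is}\Big)^{1/2}$$

satisfies the hypotheses of Lemma 3.1(ii), and $\int_0^\infty s\varphi^2ds=\frac14\|u\|^2$. Therefore

$$N(u)^2\le\big(1+\tfrac14\ln(L/m)\big)\|u\|^2. \tag{3.6}$$

Now cut the list $\beta_1,\dots,\beta_n$ wherever $\beta_i/\beta_{i+1}>e^4$. Let $\kappa_j$ be the ratio of the extreme members of the $j$th group, so that $\sum_j(1+\frac14\ln\kappa_j)=\Gamma$. Split an arbitrary $u$ into the corresponding orthogonal components $u^{(j)}$. By (3.6) and the Cauchy–Schwarz inequality,

$$N(u)\le\sum_j\big(1+\tfrac14\ln\kappa_j\big)^{1/2}\|u^{(j)}\|\le\sqrt\Gamma\,\|u\|.$$

With (2.5), this proves the upper bound.

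For the lower bound, let $\gamma_1=\beta_1$, and let $\gamma_{j+1}$ be the largest eigenvalue of $B$ not exceeding $e^{-4}\gamma_j$, as long as one exists. Suppose this produces $\gamma_1,\dots,\gamma_p$. The spectrum is covered by the $p$ intervals $(e^{-4}\gamma_j,\gamma_j]$. The ratios inside each interval contribute at most $1$ to (3.4), and so does each of the $p-1$ ratios between intervals. Hence $\Gamma\le2p$.

The intervals $J_j=(1/(14\gamma_j),\,e^4/(14\gamma_j))$ are disjoint, and

$$\int_{J_j}\gamma_je^{-\gamma_js}ds=e^{-1/14}-e^{-e^4/14}>0.9 .$$

Let $u=p^{-1/2}\sum_jw_j$, where $w_j$ is a unit eigenvector for $\gamma_j$. On $J_j$, bound $\|Be^{-sB}u\|$ from below by the $w_j$ component. This gives $N(u)^2\ge0.81p\ge\frac25\Gamma$. □

The bound $1+\frac14\ln\kappa$ is nearly attained by every matrix with closely spaced eigenvalues.

**Theorem 3.3.** *For each $\kappa\ge1$ there is an $\eta>0$ with the following property. If $\beta_1/\beta_n=\kappa$ and $\beta_i/\beta_{i+1}\le1+\eta$ for all $i$, then*

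$$\tfrac45+\tfrac14\ln\kappa\ <\ r(A,c)^{-2}\ \le\ 1+\tfrac14\ln\kappa. \tag{3.7}$$

**Proof.** Only the lower bound is needed. Scale $B$ so that $\beta_n=1$. For a probability measure $\nu$ on $[1,\kappa]$, put

$$\Phi(\nu)=\int_0^\infty\Big(\int\beta^2e^{-2\beta s}\,d\nu(\beta)\Big)^{1/2}ds .$$

By (2.5), $1/r(A,c)$ is the maximum of $\Phi$ over the probability measures supported on the spectrum of $B$. The outer integrand is at most $\kappa e^{-s}$, so $\Phi$ is weakly continuous. Any fixed $\nu$ can be moved onto the spectrum by displacing each point by at most $\kappa\eta$. It therefore suffices to find one $\nu$ with $\Phi(\nu)^2>\frac45+\frac14\ln\kappa$.

We choose $\nu$ so that the inner integral is a perfect square. On $[1,\kappa]$, let

$$d\omega=\tfrac12\delta_1+\tfrac12\delta_\kappa+\frac{d\beta}{4\beta},\qquad k(\beta,\beta')=\frac{4\beta\beta'}{(\beta+\beta')^2},\qquad E=\iint k\,d\omega\,d\omega .$$

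The total mass of $\omega$ is $P=1+\frac14\ln\kappa$. Let $\nu$ be the image of $E^{-1}k\,d\omega\,d\omega$ under the map $(\beta,\beta')\mapsto(\beta+\beta')/2$. Then

$$\int\beta^2e^{-2\beta s}d\nu=\frac1E\iint\beta\beta'e^{-(\beta+\beta')s}d\omega\,d\omega=\frac1E\Big(\int\beta e^{-\beta s}d\omega\Big)^2 .$$

Hence

$$\Phi(\nu)^2=P^2/E\ge2P-E. \tag{3.8}$$

To compute $E$, note that $k(e^\sigma,e^{\sigma'})=\operatorname{sech}^2((\sigma-\sigma')/2)$, and put $T=\tanh(\frac12\ln\kappa)$. Pairs of atoms contribute $1-T^2/2$. Pairs formed by an atom and the continuous part contribute $T$. The continuous part paired with itself contributes

$$\tfrac12\ln\cosh(\tfrac12\ln\kappa)=\tfrac14\ln\kappa-\tfrac12\ln(1+T).$$

Thus

$$E-P=T-\tfrac12T^2-\tfrac12\ln(1+T).$$

The right-hand side has derivative $(1-2T^2)/(2+2T)$. Its maximum on $[0,1]$ is taken at $T=1/\sqrt2$ and equals $0.1897\ldots<\frac15$. By (3.8), $\Phi(\nu)^2>P-\frac15$. □

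Table 1 evaluates these formulas. For $\kappa$ near $1$, the bound (1.5) is the better one.

**Table 1.** Bounds on $r(A,c)$, rounded.

| $\kappa$ | Lower bound (1.5) | Lower bound (3.5) | Upper bound (3.7), closely spaced spectrum |
|---|---|---|---|
| $10$ | 0.575 | 0.797 | 0.853 |
| $10^3$ | 0.063 | 0.606 | 0.629 |
| $10^6$ | 0.002 | 0.474 | 0.485 |
| $10^{12}$ | $2\times10^{-6}$ | 0.356 | 0.360 |

### 3.3. Bounds in terms of the starting point

A trajectory can go deep only if it starts almost orthogonal to its limit. The next bound does not involve the spectrum, the shift or the dimension.

**Theorem 3.4.** *Let $0<\varepsilon\le1$.*

(i) *If $\|x_0\|=1$ and $x_0^{\mathrm T}x^*\ge\varepsilon$, then*

$$\|x(t)\|^{-2}\le2+\tfrac14\ln\ln(e/\varepsilon),\qquad t\ge0. \tag{3.9}$$

(ii) *There are $n$, $A$, $c$, a unit vector $x_0$ with $x_0^{\mathrm T}x^*\ge\varepsilon$, and a time $t\ge0$ such that*

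$$\|x(t)\|^{-2}\ge\tfrac14\ln\ln(e/\varepsilon)-\tfrac12 .$$

**Proof.** (i) After discarding the eigenspaces orthogonal to $x_0$, we may assume that $Bx^*=\beta_1x^*$. Put

$$\ell=\ln(e/\varepsilon)\ge1,\qquad\tau=2\ell/\beta_1,\qquad u(s)=y(s)/\|y(s)\|.$$

By (2.6), $1/\|x(t)\|=q(s(t))$, where

$$q(s)=N_s(u(s))=\frac{1+\int_0^s\|By(\sigma)\|\,d\sigma}{\|y(s)\|}. \tag{3.10}$$

Let $w$ be any unit vector, $\varphi(s)=\|Be^{-sB}w\|$ and $\rho=\|e^{-\tau B}w\|$. For every $\beta>0$,

$$4\int_0^\tau s\beta^2e^{-2\beta s}ds=1-(1+2\beta\tau)e^{-2\beta\tau}\le1-e^{-2\beta\tau}.$$

Hence $4\int_0^\tau s\varphi^2ds\le1-\rho^2$. Since $\beta_1\tau\ge2>\alpha$, Lemma 3.1(i) applies with $L=\beta_1$ and gives

$$N_\tau(w)\le\rho+\sqrt{C(1-\rho^2)}\le\sqrt{1+C},\qquad C=1-e^{-\alpha}+\tfrac14\ln(2\ell/\alpha).$$

We have $e^{-\alpha}>\frac14$ and $\ln(2/\alpha)<1$, so $C\le1+\frac14\ln\ell$. As $N_s\le N_\tau$ for $s\le\tau$, this proves $q(s)^2\le2+\frac14\ln\ell$ on $[0,\tau]$.

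Now let $s\ge\tau$ and $\mu(s)=u^{\mathrm T}Bu=\frac{d}{ds}\ln\|y(s)\|$. The function $\ln\|y(s)\|$ is convex, vanishes at $0$, and is at least $\beta_1s+\ln\varepsilon$. Therefore

$$\mu(s)\ge\frac{\ln\|y(s)\|}{s}\ge\beta_1-\frac{\ell}{s}\ge\frac{\beta_1}{2},\qquad\|Bu\|^2\le\beta_1\mu\le2\mu^2 .$$

Differentiating (3.10) gives $q'=\|Bu\|-\mu q\le\mu(\sqrt2-q)$. Thus $q(s)\le\max\{q(\tau),\sqrt2\}$ for $s\ge\tau$, which completes the proof of (3.9).

(ii) For an integer $K\ge1$, index the coordinates of $R^{K^2}$ by pairs $1\le i,j\le K$, and put

$$B=\operatorname{diag}\Big(\frac{i+j}2\Big),\qquad z_{ij}=\frac2{i+j},\qquad x_0=\frac{e^{-B}z}{\|e^{-B}z\|}. \tag{3.11}$$

Let $H_K=\sum_{j\le K}1/j$. Then $\|Be^{-sB}z\|=\sum_{j\le K}e^{-js}$, and

$$N_1(z)\ge\sum_{j\le K}\frac{1-e^{-j}}j\ge H_K-\frac12,\qquad\|z\|^2=\sum_{i,j\le K}\frac4{(i+j)^2}\le4H_K .$$

By (2.6), the trajectory passes through $z/N_1(z)$. At that point

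$$\|x(t)\|^{-2}\ge\frac{(H_K-\frac12)^2}{4H_K}\ge\frac{H_K-1}4\ge\frac{\ln(K+1)-1}4. \tag{3.12}$$

Also $\|e^{-B}z\|\le\|Be^{-B}z\|<1$, so

$$(x_0)_{ij}\ge e^{-K}/K\ge e^{1-2K}\quad\text{for all }i,j. \tag{3.13}$$

If $\ell<2$, the claim is trivial. Otherwise take $K=\lfloor\ell/2\rfloor$. Then (3.13) gives $x_0^{\mathrm T}x^*=(x_0)_{KK}\ge e^{1-\ell}=\varepsilon$. The right-hand side of (3.12) is at least $\frac14(\ln\ell-\ln2-1)>\frac14\ln\ell-\frac12$. □

For example, if $\|x_0\|=1$ and $x_0^{\mathrm T}x^*\ge10^{-16}$, then $\|x(t)\|>0.58$ for all $t\ge0$, whatever the matrix. For random starting points we obtain the following.

**Corollary 3.5.** *Let $x_0$ be uniformly distributed on the unit sphere of $R^n$, $n\ge3$, and let $D=\sup_{t\ge0}\|x(t)\|^{-2}$.*

(i) *For every fixed $A$ and $c$, we have $D\le2+\frac14\ln\ln(en)$ with probability at least $1-n^{-1/2}$.*

(ii) *One can choose $A$ and $c$ for each $n$ so that $D\ge\frac14\ln\ln n-1$ with probability tending to $1$.*

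**Proof.** (i) The component of $x_0$ along a fixed unit eigenvector for $\lambda_1$ has density at most $\sqrt{n/(2\pi)}$. Its modulus is therefore less than $1/n$ with probability at most $n^{-1/2}$. Apply (3.9) with $\varepsilon=1/n$.

(ii) For large $n$, take $K=\lfloor\frac1{16}\ln n\rfloor$. Let $p_{ij}$ be the squared entries of the starting vector in (3.11). By (3.13), $p_{ij}\ge n^{-1/4}$. Choose integers $n_{ij}$ with sum $n$ and $|n_{ij}-np_{ij}|\le1$. Let $B$ be block diagonal, with blocks $\frac{i+j}2I$ of order $n_{ij}$.

Let $\hat p_{ij}$ be the squared norm of block $(i,j)$ of the random vector. It has a beta distribution with mean $n_{ij}/n$ and variance at most $1/n$. By Chebyshev's inequality, with probability at least $1-K^2n^{-1/3}$, every $\hat p_{ij}$ is within $n^{-1/3}$ of its mean. On this event $|\hat p_{ij}/p_{ij}-1|\le2n^{-1/12}$ for all $i,j$.

Both $\|y(s)\|^2$ and $\|By(s)\|^2$ are linear in these weights, with positive coefficients. Hence (3.10) changes by a factor $1+O(n^{-1/12})$ when $p_{ij}$ is replaced by $\hat p_{ij}$. By (3.12),

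$$D\ge\tfrac14(\ln\ln n-\ln16-1)-o(1).$$

Since $\frac14(\ln16+1)<0.95$, the claim follows. □

### 3.4. The interior eigenvalue problem

To find an eigenvalue in $[a,b]$, Golub and Liao apply (1.1) to the matrix $\hat A=(A-aI)(A-bI)$, with the default shift $c=(\|A\|_1+|a|)(\|A\|_1+|b|)+1$. Theorems 2.3, 2.4, 3.2 and 3.4(i) apply to this flow with $\hat A$ in place of $A$.

**Corollary 3.6.** *For the interior flow with the default shift and $\|x_0\|=1$,*

$$\|x(t)\|^{-2}\le1+\tfrac14\ln\frac{4c-1}3,\qquad t\ge0 .$$

*The same bound holds for the extreme eigenvalue flow with its default shift $c=\|A\|_1+1$.*

**Proof.** In both cases $c-1$ bounds the spectral norm of the matrix used in (1.1). Hence $3\le\beta_i\le4c-1$, and (3.5) applies. □

## 4. Path lengths of gradient flows

Let $g:R^n\to R$ be $m$-strongly convex with $L$-Lipschitz gradient and minimizer $y^*$. In this section $\kappa=L/m$, and $y(s)$ solves $y'=-\nabla g(y)$ with $y(0)=y_0\ne y^*$. Put

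$$\zeta=\frac1{\|y_0-y^*\|}\int_0^\infty\|y'(s)\|\,ds .$$

For $g(y)=\frac12y^{\mathrm T}By$ we have $\zeta=N(y_0)/\|y_0\|$. Thus Section 3 covers quadratics. Lemma 3.1 also covers the general case.

**Theorem 4.1.** *Fix $\kappa\ge1$, and take suprema over all dimensions and starting points.*

(i) *Over quadratic functions $g$,*

$$\tfrac45+\tfrac14\ln\kappa<\sup\zeta^2\le1+\tfrac14\ln\kappa .$$

(ii) *Over all functions $g$ as above, with an absolute constant $C_0$,*

$$\tfrac12\ln\kappa-C_0\le\sup\zeta^2\le2+\tfrac12\ln\kappa .$$

**Proof.** Part (i) follows from (2.5) and Theorems 3.2 and 3.3.

For the upper bound in (ii), let $\varphi(s)=\|\nabla g(y(s))\|$, which is locally Lipschitz. For $h>0$, put $\Delta(s)=\|y(s+h)-y(s)\|^2$. The assumptions on $g$ give $-2L\Delta\le\Delta'\le-2m\Delta$. Thus $e^{2Ls}\Delta$ is nondecreasing and $e^{2ms}\Delta$ is nonincreasing. Dividing by $h^2$ and letting $h\to0$ shows that $\varphi$ satisfies the hypotheses of Lemma 3.1(ii).

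We have $g(y(s))-g(y^*)=\int_s^\infty\varphi^2\,d\sigma$. By convexity,

$$\|y_0-y^*\|^2=2\int_0^\infty\nabla g(y)^{\mathrm T}(y-y^*)\,ds\ge2\int_0^\infty\big(g(y)-g(y^*)\big)\,ds=2\int_0^\infty s\varphi^2\,ds .$$

Lemma 3.1(ii) now gives $\zeta^2\le\frac12(4+\ln\kappa)$.

For the lower bound we may assume $\kappa\ge2$. Let $K=\lfloor\kappa\rfloor$, and let $\chi$ be the even function with $\chi(0)=0$ and $\chi'(\xi)=\min\{\kappa\xi,\xi+1\}$ for $\xi\ge0$. Put

$$g(y)=\sum_{j=1}^Kw_j^2\,\chi(y_j/w_j),\qquad w_j=\sqrt{2j-1}.$$

This function is $1$-strongly convex, has $\kappa$-Lipschitz gradient, and is minimized at $0$. Each $\xi_j=y_j/w_j$ solves $\xi_j'=-\chi'(\xi_j)$. Start from

$$\xi_j(0)=\frac{\kappa}{\kappa-1}e^{1/j}-1=\frac1j+O\Big(\frac1{j^2}+\frac1\kappa\Big).$$

For $0\le s\le1/j$ we have $\xi_j(s)+1=\frac{\kappa}{\kappa-1}e^{1/j-s}$, so $|\xi_j'(s)|\ge1$. Since $w_1^2+\cdots+w_J^2=J^2$, it follows that

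$$\|y'(s)\|\ge\#\{j\le K:\ s\le1/j\}.$$

The length of the trajectory is therefore at least $H_K$. On the other hand,

$$\|y_0\|^2=\sum_{j\le K}(2j-1)\Big(\frac1{j^2}+O\Big(\frac1{j^3}+\frac1{j\kappa}\Big)\Big)=2H_K+O(1).$$

Hence $\zeta^2\ge\frac12H_K-O(1)\ge\frac12\ln\kappa-O(1)$. □

## 5. Conclusions

The flow of Golub and Liao is attracted to the unit sphere of the norm (2.1), and its trajectories from unit vectors fill the shell between that sphere and the Euclidean one. The worst-case value of $\|x(t)\|^{-2}$ on these trajectories has been determined up to an additive constant in three settings:

- $\frac14\ln\kappa$ for a given condition number;
- $\frac14\ln\ln(e/\varepsilon)$ when the initial cosine with the limit is at least $\varepsilon$;
- $\frac14\ln\ln n$, with high probability, for a uniformly random start in dimension $n$.

Thus no ball around the origin is avoided for all matrices, but the approach to the origin is very slow in each of these parameters.

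Two questions remain. We have not found the exact additive term in the first bound, which lies between $4/5$ and $1$. Also, Corollary 2.5 covers only Euler steps of length at most one, and we do not know which higher order solvers keep their iterates in the shell.
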